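# Latent Interventional Markov Equivalence for Linear Causal Disentanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal disentanglement recovers latent variables, and the causal model that relates them, from mixed observations. Guarantees for it usually require interventions that reach every latent variable and tell the variables apart. We study linear mixtures of a linear causal model with no condition on the intervention targets. Each context applies perfect interventions to an unknown set of variables, an intervention may recur in several contexts, and some variables may never be targeted. We determine the resulting equivalence classes. Two generic models have the same covariance matrices if and only if, up to trivial changes, they are joined by three kinds of move on pairs of nodes. It follows that a latent variable that receives two interventions of different strengths is identifiable, whatever is done to the other variables. For the remaining variables we give a condition that is sufficient and, in the worst case, necessary. We also list all solutions when single-node interventions miss some nodes, and give a recovery algorithm when every node receives two interventions.

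## 1. Introduction

Many measurements are mixtures of the variables that drive a system. Those variables influence one another, so statistical independence cannot be used to separate them. Causal disentanglement separates them by their response to interventions. Squires et al. (2023) showed that a linear mixture of a linear causal model is identifiable if each latent variable is, in turn, the sole target of a perfect intervention. They also showed that identifiability can fail if one variable is missed.

Experiments are rarely so orderly. In a perturbation screen, one condition may combine several perturbations, one perturbation may appear in several conditions, and many variables are never perturbed. The useful question is then which parts of the model the data determine. For observed variables, the answer is the theory of interventional Markov equivalence. Squires et al. asked for its latent counterpart.

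In this paper, we develop that theory for perfect interventions with arbitrary unknown targets. Theorem 2 describes the equivalence class of a generic model by three local moves: swapping two nodes with no edge between them, reversing an edge, and rotating two variables into each other. Only the rotation changes the targeted variables, and it applies only to nodes with a single intervention. Hence **two interventions on a latent variable identify it** (Theorem 1). The variable need never be targeted alone, it may always be targeted together with the same other variables, and its parents and children need not be identifiable.

Section 3.2 proves these results and Section 3.3 shows that they are sharp. Section 4 solves two families of designs explicitly, including the case of missing single-node interventions left open by Squires et al.

### 1.1 Motivating Example

Write $v^{\otimes2}=vv^\top$. Let $X=Z$, with $Z_2=\varepsilon_2$ and $Z_1=Z_2+\varepsilon_1$ in context 0. Context 1 sets $Z_1=\varepsilon_1$. Each precision matrix has two decompositions:

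$$
\begin{aligned}
\Theta_0&=(1,-1)^{\otimes2}+(0,1)^{\otimes2}=\tfrac15(1,-3)^{\otimes2}+\tfrac15(2,-1)^{\otimes2},\\
\Theta_1&=(1,0)^{\otimes2}+(0,1)^{\otimes2}=\tfrac15(1,2)^{\otimes2}+\tfrac15(2,-1)^{\otimes2}.
\end{aligned}
$$

The right-hand sides describe a second model, in which $2X_1-X_2$ causes $X_1+2X_2$ and the latter is the target. So $Z_1$ is not identifiable.

Now add a context that sets $Z_1=\varepsilon_1/2$. Then $\Theta_2-\Theta_1=3(1,0)^{\otimes2}$ reveals $Z_1$. This subtraction fails in a larger model where contexts 1 and 2 also perturb other variables, since the difference can have full rank. We show that $Z_1$ is still generically identifiable.

### 1.2 Related Work

**Interventional causal disentanglement.** The result of Squires et al. has been extended to nonlinear mixing (Buchholz et al., 2023) and, with non-Gaussian noise, to non-injective mixing (Leyes Carreno et al., 2024). Two single-node interventions on every node suffice in a nonparametric model (von Kügelgen et al., 2023). Table 1 compares results for multi-node interventions. Several allow nonlinear models, and each restricts the targets. Li et al. (2024) give sufficient conditions for partial disentanglement when the causal diagram is known. To our knowledge, no earlier work determines the equivalence class for arbitrary targets.

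| | Interventions | Condition on targets | Identified |
|---|---|---|---|
| Squires et al. (2023) | perfect, single-node | every node targeted | model |
| Bing et al. (2024) | do | strongly separating | variables |
| Varıcı et al. (2024) | perfect | target matrix of rank $d$ | variables and graph |
| Lee et al. (2026) | do, at two noise scales | strongly separating | variables and graph |
| Cao et al. (2026) | perfect, paired samples | distinct nonempty patterns | variables and graph |
| Acartürk et al. (2026) | perfect or soft | ancestrally closed, rank condition | block of all targets |
| This paper | perfect, generic strengths | none | equivalence class |

*Table 1. Conditions on the targets in prior work, for $d$ latent variables.*

**Markov equivalence.** For observed variables, Chickering (1995) generated Markov equivalence by edge reversals, and Hauser and Bühlmann (2012) characterized equivalence under arbitrary perfect interventions. Eberhardt et al. (2005) and Ouyang et al. (2026) give designs that identify the graph. Our reversal is the Gaussian arc reversal of Shachter and Kenley (1989). Ghassami et al. (2020) used plane rotations to describe equivalence of observed Gaussian models.

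**Source separation.** If two contexts both target every node, simultaneous diagonalization finds the variables, as in nonstationary source separation (Matsuoka et al., 1995). This needs the latent variables to be uncorrelated in both contexts, which we do not assume. Our proofs remove one sink at a time, a familiar strategy that Cao et al. (2026) also use.

## 2. Setup

There are $d$ latent variables, an observational context $k=0$, and interventional contexts $k\in[K]=\{1,\dots,K\}$, with $K\ge1$.

**Assumption 1.**

(a) **Linear latent model.** In context $k$ we have $Z=B_k^{-1}\varepsilon$, with $\mathrm{Cov}(\varepsilon)=I_d$. The matrix $B_0$ is upper triangular with positive diagonal. The latent DAG has an edge $j\to i$ when $j>i$ and $(B_0)_{ij}\ne0$.

(b) **Perfect interventions with arbitrary targets.** Each node $i$ has a possibly empty list of interventions. An intervention has a *strength* $\lambda>0$ and a nonempty *context set* $\beta\subseteq[K]$. The context sets of one node are disjoint. For $k\in\beta$, row $i$ of $B_k$ is $\lambda e_i^\top$. All other rows of $B_k$ are those of $B_0$.

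(c) **Linear observations.** In all contexts $X=GZ$, where $G\in\mathbb R^{p\times d}$ has rank $d$.

The *design* is the collection of context sets of the nodes. The *pattern* $T_i$ of node $i$ is the union of its context sets. A node is **untargeted**, **light** or **heavy** if it has zero, one, or at least two interventions, respectively. A light node may be targeted in many contexts, always with the same strength.

The *data* are the covariance matrices $\Sigma_0,\dots,\Sigma_K$ of $X$. A *solution* is a model with these data. It may have any DAG and any design.

**Assumption 2 (Generic strengths).** The strengths are algebraically independent over the field generated by the entries of $G$ and $B_0$.

We call such a model *generic*. For every $G$ and $B_0$, almost all strengths are generic. We do not assume faithfulness to the DAG.

**Remark 1 (Competing solutions).** As with faithfulness in ordinary Markov equivalence, we impose genericity on both models being compared. Some such restriction is needed. For $K=2$, diagonalizing $\Sigma_1$ and $\Sigma_2$ simultaneously always gives a solution in which both contexts target all nodes, whatever the true model is. Corollary 1 replaces genericity of the competing solution by parsimony. The results of Section 4 need neither.

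We may take $p=d$. Indeed, $d=\operatorname{rank}\Sigma_0$, and we can keep $d$ coordinates of $X$ with invertible covariance. The other coordinates are fixed linear functions of these, determined by $\Sigma_0$.

Let $H=G^{-1}$. Write $h_i$, $b_i$ and $r_{ik}$ for the $i$-th rows of $H$, $B_0H$ and $B_kH$. Thus $Z_i=h_i\cdot X$, and $b_i$ encodes the structural equation of $Z_i$. We have $r_{ik}=b_i$ for $k\notin T_i$, and $r_{ik}=\lambda h_i$ under an intervention of strength $\lambda$. The precision matrices are

$$
\Theta_k=\Sigma_k^{-1}=\sum_{i=1}^d r_{ik}^{\otimes2}. \tag{1}
$$

Equivalently, $r_{1k},\dots,r_{dk}$ is an orthonormal basis for $\langle x,y\rangle_k=x^\top\Sigma_ky$. Put $F_i=\operatorname{span}(h_i,\dots,h_d)$ and $F_{d+1}=0$. Then

$$
h_i,\ b_i\in F_i\setminus F_{i+1}. \tag{2}
$$

Conversely, vectors satisfying (2), together with interventions, define a model after adjusting signs. We write $x\parallel y$ when $x$ and $y$ span the same line, and $g^\perp=\{x:x\cdot g=0\}$.

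**Definition 1 (Moves).** The *trivial moves* are the following.

- Rescale $h_i$, compensating in its strengths, or change signs.
- For an untargeted node, replace $h_i$ by any vector in $F_i\setminus F_{i+1}$.
- Give an untargeted node with $h_i=b_i$ one intervention of strength 1, with any context set, or undo this. We call this a *null* intervention.

The other moves act on two consecutive nodes $i$ and $i+1$.

- **Swap.** If $i+1$ is not a parent of $i$, exchange the two nodes.
- **Reversal.** If $T_i=T_{i+1}$, exchange $h_i$ and $h_{i+1}$, each with its interventions, and rotate the pair $(b_i,b_{i+1})$.
- **Mix.** If $T_i=T_{i+1}$ and both nodes are light, scale both strengths to 1. Rotate $(h_i,h_{i+1})$ by any angle, and rotate $(b_i,b_{i+1})$.

To rotate $(x,y)$ is to replace it by $(x\cos\alpha+y\sin\alpha,\ y\cos\alpha-x\sin\alpha)$. The rotation of $(b_i,b_{i+1})$ is the one that restores (2). It exists because $b_i,b_{i+1}$ give a basis of the plane $F_i/F_{i+2}$, and it is unique up to sign.

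A rotation preserves $x^{\otimes2}+y^{\otimes2}$. Hence every move preserves the data, by (1). Every move can be undone by moves.

## 3. Identifiability under Arbitrary Interventions

In a generic model, we call $Z_i$ *identifiable* if every generic solution has a node $j$ with $h'_j\parallel h_i$ and with the same context sets as $i$.

**Theorem 1.** *Assume the setup in Assumptions 1 and 2, with any design on $d\ge2$ nodes. For $Z_i$ to be identifiable it is sufficient, and in the worst case over latent DAGs necessary, that one of the following holds.*

*(I) Node $i$ is heavy.*

*(II) Node $i$ is light, no other light node has pattern $T_i$, and no node is untargeted.*

*If (I) or (II) holds and no other node has pattern $T_i$, then $b_i$ is also identifiable, up to sign.*

The last statement lets us predict experiments that were not performed. An intervention of strength $\lambda$ on $Z_i$ alone has precision matrix $\Theta_0+\lambda^2h_i^{\otimes2}-b_i^{\otimes2}$, and these corrections add over several such nodes.

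### 3.1 Preliminaries

The idea is to differentiate with respect to the strength of one intervention. We need to do so without knowing how a competing solution depends on that strength. Derivations make this possible.

A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. It acts entrywise on vectors and matrices. An object is *constant* if $\partial$ sends it to zero. A subspace $U$ is *stable* if $\partial U\subseteq U$.

**Fact 1.** *(a) If $t$ is transcendental over a subfield of $\mathbb R$, then some derivation vanishes on that subfield and has $\partial t=1$.*

*(b) A subspace is stable if and only if its reduced row echelon basis is constant. Intersections of stable subspaces are stable. If the line through $g$ is stable, so is $g^\perp$.*

*Proof.* For (a), extend $t$ to a transcendence basis and take the partial derivative in $t$. In characteristic zero, derivations extend to algebraic extensions (Lang, 2002, VIII.5). For (b), the derivative of an echelon basis vector vanishes in all pivot positions, so it is zero if it lies in the subspace. The other claims follow from the definition and the product rule. ∎

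A *variation along $z$ on $\beta\subseteq[K]$* is a derivation such that

$$
\partial\Theta_k=z^{\otimes2}\ \text{ for }k\in\beta,\qquad \partial\Theta_k=0\ \text{ for }k\notin\beta .
$$

This notion depends only on the data. For $k\in\beta$ it gives $\partial\Sigma_k=-(\Sigma_kz)^{\otimes2}$.

**Lemma 1.** *Let $\partial$ be a variation along $z$ on $\beta$, and let $N=\ker(\Theta_k-c\,\Theta_\ell)$.*

*(a) Suppose $k\in\beta$, $\ell\notin\beta$, and $z\cdot g\ne0$ for some $g\in N$. Then $\dim N=1$ and $c\ne1$.*

*(b) If $c=1$, then $N$ is stable.*

*(c) Suppose $N$ is the line through $g$. If $z\cdot g=0$, or $z\parallel\Theta_\ell g$, or $k,\ell\notin\beta$, then $N$ is stable.*

*Proof.* Put $s=\mathbf 1_{k\in\beta}-c\,\mathbf 1_{\ell\in\beta}$. For any $g\in N$, differentiating $(\Theta_k-c\Theta_\ell)g=0$ gives

$$
(\Theta_k-c\Theta_\ell)\,\partial g=(\partial c)\,\Theta_\ell g-s\,(z\cdot g)\,z. \tag{3}
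$$

The left side has zero dot product with $g$, so

$$
s\,(z\cdot g)^2=(\partial c)\,g^\top\Theta_\ell g. \tag{4}
$$

In (a) we have $s=1$, so $\partial c\ne0$ and hence $c\ne1$. By (4), $z\cdot g\neq0$ for every nonzero $g\in N$, which forces $\dim N=1$. In (b) we have $\partial c=0$. Then $s(z\cdot g)=0$ by (4), and $\partial g\in N$ by (3). In (c), the right side of (3) is a multiple of $\Theta_\ell g$ whose dot product with $g$ is zero. It therefore vanishes, and $\partial g\in N$. ∎

Let the rows of $E$ be the reduced row echelon basis of a subspace $U$. The data *restricted to $U$* are the matrices $E\Sigma_kE^\top$. We identify a coordinate vector $w$ with $E^\top w\in U$, so the inner products $\langle\cdot,\cdot\rangle_k$ are simply restricted to $U$.

**Lemma 2.** *Let $\partial$ be a variation along $z$ on $\beta$, and let $U$ be stable. Suppose the $\langle\cdot,\cdot\rangle_k$-orthogonal projection $z'$ of $z$ onto $U$ is the same for all $k\in\beta$. Then $\partial$ is a variation of the restricted data along $z'$ on $\beta$.*

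*Proof.* The matrix $E$ is constant. Write $z'=E^\top w$. For $k\in\beta$,

$$\partial(E\Sigma_kE^\top)=-(E\Sigma_kz)^{\otimes2}=-(E\Sigma_kE^\top w)^{\otimes2}.$$

So the inverse of $E\Sigma_kE^\top$ has derivative $w^{\otimes2}$. For $k\notin\beta$ the derivative is zero. ∎

Genericity need not survive restriction, so our induction uses a weaker property. A *cluster* is either one heavy node, or the set of all light nodes with a given pattern. For a cluster $C$, let $P_C=\operatorname{span}(h_i:i\in C)$.

**Definition 2.** A model is *flexible* if:

1. its untargeted nodes have the largest indices and satisfy $h_i=b_i$;
2. for each cluster $C$ and each of its context sets $\beta$, the space $P_C$ is spanned by vectors $z$ that admit a variation along $z$ on $\beta$.

Every generic model becomes flexible after $O(d^2)$ moves that do not change the vectors of its targeted nodes. To see this, set $h_i=b_i$ at the untargeted nodes. They then have no parents and can be swapped to the end. For an intervention on $i$ of strength $\lambda$, Fact 1(a) gives a derivation with $\partial(\lambda^2)=1$ that vanishes on $G$, $B_0$ and all other strengths. By (1), it is a variation along $h_i$ on the context set of that intervention.

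**Lemma 3.** *In a flexible model, suppose $\Theta_kg=\Theta_\ell g$. If some context set of node $i$ contains exactly one of $k,\ell$, then $h_i\cdot g=0$. If $T_i$ contains exactly one of $k,\ell$, then also $b_i\cdot g=0$.*

*Proof.* For the first claim, apply Lemma 1(a) with $c=1$ to vectors $z$ spanning $P_C$, where $C$ is the cluster of $i$. Equation (1) now gives $0=(\Theta_k-\Theta_\ell)g=\sum_i\pm(b_i\cdot g)b_i$, summed over the nodes for which $T_i$ contains exactly one of $k,\ell$. The $b_i$ are linearly independent. ∎

### 3.2 Sufficiency

Our main result describes the latent interventional Markov equivalence class.

**Theorem 2.** *Two generic models have the same data if and only if one can be transformed into the other by the moves of Definition 1. In that case $O(d^2)$ moves suffice.*

The two models may have different DAGs and designs, and the intermediate models need not be generic. We prove the theorem by finding a node that can be deleted from both models at once.

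Let $\varnothing\ne T\subseteq[K]$. A nonzero vector $g$ is a *$T$-sink* of the data if $\Theta_kg=\Theta_0g$ for all $k\notin T$, and the vectors $\Theta_kg$ for $k\in T$ span one line. We call this line the *direction* of $g$. Since

$$
\langle\Theta_kg,x\rangle_k=g\cdot x, \tag{5}
$$

the direction is the normal to $g^\perp$ in every context of $T$.

The sink is *light* if the vectors $\Theta_kg$ for $k\in T$ are equal. The light $T$-sinks, together with zero, form a subspace $L_T$. By Lemma 1(b), $L_T$ is stable under every variation.

Every model supplies a sink. Take $g$ with $g^\perp=F_2$, so that $\Theta_kg=(r_{1k}\cdot g)r_{1k}$. If node 1 is targeted, then $g$ is a $T_1$-sink with direction $h_1$, and it is light if node 1 is light. If node 1 is untargeted, then $g\in L_T$ for every $T$.

**Lemma 4 (Deleting a node).** *Let $M$ be a flexible model, $g$ a $T$-sink, and $U=g^\perp$. Assume one of the following.*

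*(L) The vector $g$ is the first vector of the reduced row echelon basis of $L_T$.*

*(H) The direction of $g$ is $h_j$, for a heavy node $j$ with $T_j=T$.*

*Then the following hold.*

*(a) If $T_i\notin\{\varnothing,T\}$, then $h_i\cdot g=b_i\cdot g=0$. In case (L), $h_i\cdot g=0$ for all heavy $i$. In case (H), $h_i\cdot g=0$ for all $i\ne j$, and $g$ spans $\ker(\Theta_k-c\Theta_\ell)$ for some $k,\ell,c$.*

*(b) After $O(d)$ moves we have $F_2=U$. Nodes $2,\dots,d$ then form a model $M|_U$ of the restricted data. Its design is that of $M$ with one node deleted, namely the largest $j$ with $h_j\cdot g\ne0$.*

*(c) A surviving node with $T_i\notin\{\varnothing,T\}$ keeps $h_i$, $b_i$ and its strengths. A surviving node with $T_i=T$ keeps $h_i$ and its strengths, unless it is light and we are in case (L).*

*(d) The model $M|_U$ is flexible.*

*Proof.* (a) If $T_i\not\subseteq T$, apply Lemma 3 with $k\in T_i\setminus T$ and $\ell=0$. It remains to treat nodes with $T_i\subseteq T$.

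In case (L), Lemma 3 applies to any $k,\ell\in T$. If $\varnothing\ne T_i\subsetneq T$, take $k\in T_i$ and $\ell\in T\setminus T_i$. If $i$ is heavy, take $k,\ell$ from two of its context sets.

In case (H), we have $\Theta_kg\parallel r_{jk}$ for all $k\in T$. By (5) and orthonormality, $r_{ik}\cdot g=0$ for all $i\ne j$ and $k\in T$. This gives the stated vanishing. Next take $k,\ell$ from two context sets of $j$. Then $g\in\ker(\Theta_k-c\Theta_\ell)$ for some $c$, and $h_j\cdot g\ne0$ by (5). The kernel is a line by Lemma 1(a).

(b), (c) Let $j$ be the largest index with $h_j\cdot g\ne0$, so that $F_{j+1}=F_j\cap U$. Call this the moving node. By (a), it is the given heavy node in case (H). In case (L), it is untargeted or light with pattern $T$. If $j>1$, put $i=j-1$ and use the first rule that applies.

1. Suppose $h_i\cdot g=b_i\cdot g=0$. Expand $b_i$ in $h_i,\dots,h_d$ and take the dot product with $g$. The coefficient of $h_j$ must vanish, so we can swap the two nodes.
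2. Suppose $T_i=T$. If the moving node is untargeted, give it a null intervention on $T$. If $h_i\cdot g=0$, apply a reversal. Otherwise, by (a), we are in case (L) and both nodes are light. Mix them by an angle that puts the new $h_j$ in $U$.
3. Suppose $T_i=\varnothing$. Untargeted nodes come last, so the moving node and all nodes it has passed are untargeted. Give both nodes null interventions, and mix them so that the new $h_j$ lies in $U$. The vectors $b$ undergo the same rotation as the vectors $h$, so the null interventions can be removed again.

By (a), one of the rules applies. Afterwards position $j$ holds a node with the context sets of the old node $i$, and the new $F_j$ is $F_i\cap U$. The moving node is at position $i$, and the vectors at smaller positions are unchanged. Repeat until the moving node is at position 1. Then $F_2=U$, and $r_{2k},\dots,r_{dk}$ is an orthonormal basis of $U$ in context $k$. This proves (b). Claim (c) can be read from the rules.

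(d) The untargeted nodes still come last and have $h_i=b_i$. Let $\partial$ be a variation along $z\in P_C$, as in Definition 2. The line through $g$ is stable. In case (L), this is because $L_T$ is stable, so that $g$ is constant. In case (H), it follows from Lemma 1(c), since $z\cdot g=0$ or $z\parallel h_j$. Hence $U$ is stable.

By (a) and (c), a surviving cluster has $P_C\subseteq U$ and keeps its vectors $h_i$, with one exception. Lemma 2 applies to these clusters with $z'=z$.

The exception is the light cluster $C$ with pattern $T$, in case (L). By (5), the orthogonal projection $\pi$ onto $U$ is the same in all contexts of $T$. By Lemma 2, it suffices to show that the new $P_C$ is $\pi(P_C)$.

Fix $k\in T$. The orthogonal complement of $P_C$ in context $k$ is $Q=Q_0\oplus Q_1$. Here $Q_0$ is spanned by the rows of the untargeted nodes, and $Q_1$ by the rows $r_{ik}$ of the targeted nodes outside $C$. By (a) and (c), $Q_1$ lies in $U$ and is unchanged by the moves. The surviving untargeted nodes span $Q_0\cap U$. So the new $P_C$ is the orthogonal complement of $(Q_0\cap U)\oplus Q_1=Q\cap U$ in $U$. A vector of $U$ is orthogonal to $\pi(P_C)$ exactly when it is orthogonal to $P_C$, that is, when it lies in $Q$. Hence this complement is $\pi(P_C)$. ∎

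Case (L) depends only on the data, so it applies to two solutions at once. The next lemma lets us do the same with case (H).

**Lemma 5 (Matching a heavy node).** *Let $M$ and $M'$ be flexible models with the same data. If node 1 of $M$ is heavy, then $M'$ has a heavy node $j$ with $h'_j\parallel h_1$ and $T'_j=T_1$.*

*Proof.* Write $h=h_1$ and $T=T_1$. Let $f$ be the $T$-sink supplied by $M$, so that $\Sigma_kh\parallel f$ for $k\in T$. For each context set $\beta$ of node 1, fix a variation $\partial_\beta$ on $\beta$ along a nonzero multiple of $h$.

Apply Lemma 4 repeatedly to $M'$. If the first node of the current model is heavy, use case (H) with the sink it supplies. Otherwise some $L_S$ is nonzero, and we use case (L). This gives a chain

$$\mathbb R^d=U_d\supset U_{d-1}\supset\dots\supset U_0=0.$$

We claim that each $\partial_\beta$ is a variation of the data restricted to $U_m$, along the same vector, as long as $h\in U_m$. Suppose this holds for $U_m$, and that $h\in U_{m-1}$. Let $g$ be the sink that defines $U_{m-1}$ inside $U_m$. In case (L), $g$ is constant. In case (H), its line is stable by Lemmas 4(a) and 1(c), because $h\cdot g=0$. So $U_{m-1}$ is stable, and Lemma 2 proves the claim.

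Now restrict the data to the smallest $U_m$ that contains $h$. The next sink $g$ is an $S$-sink, for some $S$, with $h\cdot g\ne0$. By Lemma 1(a), $\Theta_kg\ne\Theta_0g$ for every $k\in T$. Hence $T\subseteq S$. Take $k,\ell$ from two context sets of node 1. Then $\Theta_kg=c\,\Theta_\ell g$ for some $c$. By Lemma 1(a), $c\ne1$ and $g$ spans $\ker(\Theta_k-c\Theta_\ell)$. Thus $g$ is not light. Its direction is $h'_j$ for a heavy node $j$ of $M'$ with $T'_j=S$. By Lemma 4(c), the earlier deletions did not change this vector.

Let $\bar f$ represent the restriction to $U_m$ of $x\mapsto f\cdot x$. Since $h\in U_m$, we have $\Theta_k\bar f\parallel h\parallel\Theta_\ell\bar f$. Write $\Theta_k\bar f=c'\Theta_\ell\bar f$. Then

$$
c\;g^\top\Theta_\ell\bar f=g^\top\Theta_k\bar f=c'\,g^\top\Theta_\ell\bar f .
$$

Here $g^\top\Theta_\ell\bar f\ne0$, because $h\cdot g\ne0$. So $c=c'$ and $\bar f\parallel g$. Applying $\Theta_k$ gives $h\parallel h'_j$.

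Finally, return to the unrestricted data. We have $h'_j\cdot f\ne0$, and $\Theta_kf=\Theta_0f$ for all $k\notin T$. Lemma 3 for $M'$ gives $T'_j\subseteq T$. ∎

*Proof of Theorem 2.* Moves preserve the data. For the converse, we join any two flexible models $M,M'$ with the same data by induction on $d$, starting from the empty case $d=0$. Choose a sink $g$ according to node 1 of $M$.

- If node 1 is heavy, take the sink it supplies. By Lemma 5, case (H) applies to both models with $T=T_1$.
- If node 1 is light, then $L_{T_1}\ne0$. Case (L) applies to both models with $T=T_1$.
- If node 1 is untargeted, then so are all nodes of $M$, and all $\Theta_k$ are equal. By Lemma 3, $M'$ has no targeted node either. Use case (L) with any $T$.

After $O(d)$ moves, both models have $F_2=U=g^\perp$. By induction, $M|_U$ and $M'|_U$ are joined by moves. These are also moves of the full models.

It remains to compare the two first nodes. Their rows $r_{1k}$ agree up to sign, since both are unit normals to $U$ in context $k$. In case (L), both nodes are light with pattern $T$, after adding a null intervention if needed. In case (H), both have pattern $T$. They also have the same context sets: by Lemma 3, contexts $k,\ell\in T$ lie in the same set exactly when $\Theta_kg=\Theta_\ell g$. In either case the first nodes differ by trivial moves. ∎

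**Proposition 1.** *The sufficiency claims of Theorem 1 hold.*

*Proof.* No move changes the line of $h_i$, or the context sets, of a heavy node. So (I) is sufficient, by Theorem 2.

For the other claims, we follow the deletions in the proof of Theorem 2. Let $M$ be the true model and $M'$ a generic solution, both made flexible. Ignore the final deletions, in which neither model has a targeted node. Put $T=T_i$, and call a deletion a *$T$-step* if it applies Lemma 4 with this $T$. In either model, a node with pattern $T$ can be deleted only in a $T$-step, of type (L) if the node is light and of type (H) if it is heavy.

Assume (II). A $T$-step of type (L) must delete node $i$ from $M$, so there is exactly one such step. Before it, no light node with pattern $T$ changes its vector $h$, in either model. Let $g$ be the sink of this step, fix $k\in T$, and put $v=\Theta_kg$. By (1) and Lemma 4(a) for $M$, we have $v\parallel h_i$.

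Suppose $M'$ has no light node with pattern $T$. By Lemma 4(a), $v$ is then a combination of rows of untargeted nodes of $M'$. These rows are orthonormal in every context, so $\langle v,v\rangle_k=\langle v,v\rangle_0$. Take a variation along $z\parallel h_i$ on $T$. As $g$ is constant, $\partial v=(z\cdot g)z$. So the line through $v$ is stable, and we may rescale $v$ to be constant. Differentiating $\langle v,v\rangle_k=\langle v,v\rangle_0$ gives $\langle z,v\rangle_k^2=0$, which contradicts $z\parallel v$.

So $M'$ has a light node $j$ with pattern $T$. It must be deleted in this step, and is therefore unique. By Lemma 4(b), $g$ has zero dot product with the rows of the untargeted nodes, which have larger indices. Hence $v\parallel h'_j$, and (II) is sufficient.

Finally, suppose (I) or (II) holds and $i$ is the only node of $M$ with pattern $T$. Then there is exactly one $T$-step, so $M'$ has exactly one node $j$ with pattern $T$. By Lemma 4(c), earlier steps do not change $b_i$ or $b'_j$. By Lemma 4(a) and (b), the sink $g$ of the $T$-step has zero dot product with the vectors $b$ of all other nodes, in both models. So $b_i\parallel\Theta_0g\parallel b'_j$. Both vectors have unit norm in context 0. ∎

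### 3.3 Worst-case Necessity

To disprove identifiability we need competing solutions that are generic. The next result supplies them.

A *structure* is a DAG together with a design. Its parameters are $H$, the entries of $B_0$ allowed by the DAG, and the strengths. They range over an open subset of some $\mathbb R^n$. The map $\Phi$ from parameters to precision matrices is polynomial over $\mathbb Q$. The *dimension* of the structure is the maximal rank of the Jacobian of $\Phi$.

**Proposition 2.** *Let $\theta$ be a solution in a structure of dimension $D$, and let $\tau$ be the transcendence degree of the data over $\mathbb Q$. Then $\tau\le D$, with equality if the coordinates of $\theta$ are algebraically independent. If $\tau=D$, then $\theta$ is a limit of generic solutions in the same structure.*

*Proof.* Choose algebraically independent entries $t_1,\dots,t_\tau$ of the precision matrices, and derivations with $\partial_at_b=\delta_{ab}$. By the chain rule, $\partial_a\Phi(\theta)=J_\Phi(\theta)\,\partial_a\theta$. So $J_\Phi(\theta)$ has rank at least $\tau$, and $\tau\le D$. The case of equality is the Jacobian criterion for algebraic independence.

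If $\tau=D$, the rank is maximal at $\theta$, and hence constant nearby. Near $\theta$, the solutions form a manifold of dimension $n-D$, parametrized by some $n-D$ of the coordinates. Choose these coordinates close to those of $\theta$ and algebraically independent over the field of the data. The resulting solution has transcendence degree $n$, so it is generic. ∎

The next lemma explains the second model in Section 1.1.

**Lemma 6 (Mirror image).** *Let node $i$ have a parent and an intervention of strength $\lambda$. Put $u=\lambda h_i$, $b=b_i$ and $\rho=\langle u,b\rangle_0$. Up to signs, exactly two pairs $(u',b')$ satisfy*

$$u'^{\otimes2}-b'^{\otimes2}=u^{\otimes2}-b^{\otimes2},\qquad\langle b',b'\rangle_0=1.$$

*They are $(u,b)$ and its mirror image*

$$
u^*=cu+sb,\quad b^*=su+cb,\qquad\text{where}\quad c^2-s^2=1,\quad \frac sc=\frac{-2\rho}{1+\langle u,u\rangle_0}.
$$

*Moreover, $s\ne0$ and $\langle u^*,b^*\rangle_0=-\rho\ne0$.*

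*Proof.* We have $\rho\ne0$ by (2), and $u,b$ are linearly independent because $i$ has a parent. So $u',b'$ span the same plane as $u,b$, and the change of basis lies in $O(1,1)$. Up to signs, $(u',b')=(cu+sb,\ su+cb)$ with $c^2-s^2=1$. The norm condition reads $s^2(1+\langle u,u\rangle_0)+2sc\rho=0$. Its solutions are $s=0$ and the stated ratio, which has absolute value below 1 by the Cauchy–Schwarz inequality. Finally, $\langle u^*,b^*\rangle_0=cs(1+\langle u,u\rangle_0)+(c^2+s^2)\rho=-\rho$. ∎

**Proposition 3.** *Suppose neither (I) nor (II) holds. Then there is a complete DAG on which $Z_i$ is not identifiable, for almost all parameters.*

*Proof.* Take algebraically independent parameters. By Proposition 2, it suffices to find any solution in the same structure with no variable proportional to $Z_i$, since this property is open. There are three cases.

If $i$ is untargeted, place it first and replace $h_1$ by $h_1+h_2$.

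If $i$ is light and another light node has its pattern, place the two nodes consecutively and mix them by the angle $\pi/4$.

If $i$ is light and another node is untargeted, place them at positions $d-1$ and $d$. Replace the pair $(u,b)$ of node $d-1$ by its mirror image. Replace $h_d$ and $b_d$ by a vector $w\in F_{d-1}$ such that $b^*,w$ are orthonormal in context 0. This preserves $\Theta_0$ and each $\Theta_k-\Theta_0$. Condition (2) holds because $\langle u^*,b^*\rangle_0\ne0$. We have $u^*\not\parallel u$ because $s\ne0$. Also $w\parallel u$ would give $\langle u,b^*\rangle_0=0$, that is, $\langle u,u\rangle_0=1$. This fails for generic $\lambda$. ∎

*Proof of Theorem 1.* Combine Propositions 1 and 3. ∎

**Corollary 1 (Parsimonious solutions).** *For almost all parameters, the true structure has the least dimension among structures that contain a solution. The sufficiency claims of Theorem 1 hold for every solution in a structure of that dimension, generic or not.*

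*Proof.* Take algebraically independent true parameters, so that $\tau$ is the dimension of the true structure. Apply Proposition 2. The conditions $h'_j\parallel h_i$ and $b'_j=\pm b_i$ pass to limits. ∎

Theorem 1 also applies to soft interventions. Write $B_0=\Omega^{-1/2}(I-A)$, with $\Omega$ diagonal and $A$ strictly upper triangular. Consider models in which each node has one soft intervention, applied in some nonempty set of contexts, that changes every incoming edge weight. Let $A'$ collect the new weights. Assume the new noise scales are algebraically independent over the entries of $G$, $B_0$ and $A'$.

**Corollary 2 (Soft interventions).** *Among such models, the transitive closure of the latent DAG is identifiable whenever the patterns are distinct.*

*Proof.* The variables $\tilde Z=(I-A')Z$ follow a generic model with perfect interventions and

$$\tilde B_0=\Omega^{-1/2}\big(I+(A'-A)(I-A')^{-1}\big).$$

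Theorem 1 identifies all its vectors $h_i$ and $b_i$, and hence its DAG. An off-diagonal entry $(\tilde B_0)_{ij}$ vanishes unless $j$ is an ancestor of $i$ in the original DAG. It is nonzero if the edge $j\to i$ is the only path from $j$ to $i$. So the two DAGs have the same transitive closure. ∎

## 4. Explicit Solutions

For two families of designs we can say more. In this section only the true model is assumed generic.

### 4.1 Missing Single-node Interventions

Suppose each context targets one node and the targets are distinct, as in Squires et al. We consider solutions of this form. We identify two solutions if, in each context, their targets have the same pair $(u,b)$ up to signs.

**Theorem 3.** *For a generic model of this form, the solutions are in bijection with the sets $S$ of targeted non-source nodes such that*

1. *$(B_0^{-1})_{ij}=0$ for all $i\in S$ and all targeted $j\ne i$, and*
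2. *the variables $Z_i$, for $i\in S$, are pairwise uncorrelated in context 0.*

*The solution for $S$ replaces the nodes of $S$ by their mirror images.*

*Proof.* If context $k$ targets a source, then $\Theta_k-\Theta_0$ has rank one, which determines $(u,b)$ up to signs. Otherwise Lemma 6 leaves two choices. Given a solution, let $S$ be the set of nodes at which it uses the mirror image. For $i\in S$,

$$
b_i^*\parallel b_i-t_ih_i,\qquad t_i=\frac{2\lambda_i^2\langle h_i,b_i\rangle_0}{1+\lambda_i^2\langle h_i,h_i\rangle_0}.
$$

The $t_i$ are algebraically independent over the field of $G$ and $B_0$. The vectors $b$ of a solution are orthogonal in context 0. For $i\in S$ and targeted $j\notin S$, this gives $\langle h_i,b_j\rangle_0=0$. For distinct $i,j\in S$, it gives

$$
t_it_j\langle h_i,h_j\rangle_0-t_i\langle h_i,b_j\rangle_0-t_j\langle h_j,b_i\rangle_0=0,
$$

so all three inner products vanish. Since $\langle h_i,b_j\rangle_0=(B_0^{-1})_{ij}$, conditions 1 and 2 follow.

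Conversely, let $S$ satisfy 1 and 2. Let $W$ be spanned by the $b_i$ for $i$ untargeted or in $S$. The planes $\operatorname{span}(h_i,b_i)$ for $i\in S$ lie in $W$ and are pairwise orthogonal in context 0. Complete $\{b_i^*:i\in S\}$ to an orthonormal basis of $W$, and use the added vectors as untargeted nodes. List first the targeted nodes outside $S$ in their original order, then the mirrored nodes, then the untargeted nodes.

Each $u_i^*$ is a nonzero multiple of $b_i^*$ plus a combination of the new untargeted rows. For targeted $j\notin S$, the original $F_{j+1}$ lies in the span of the rows listed after $j$. So (2) holds. The matrices $\Theta_0$ and $\Theta_k-\Theta_0$ are unchanged. ∎

For generic edge weights, condition 1 says that no node of $S$ has a targeted ancestor. Condition 2 says that no two nodes of $S$ have a common ancestor. Hence, among single-node solutions, **a targeted variable is determined exactly when it is a source or has a targeted ancestor**.

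**Remark 2.** Squires et al. asked whether a good choice of $K<d$ single-node targets can identify all parameters. For $d\ge2$ it cannot. Suppose an untargeted node $w$ has a non-descendant $j\ne w$. Then we can order the nodes with $j>w$ and replace $h_w$ by $h_w+h_j$. Otherwise, node $d$ is the only untargeted node and is the only parent of node $d-1$. Then $S=\{d-1\}$ gives a second solution.

### 4.2 Two Interventions on Every Node

**Algorithm 1.** *Input:* $\Sigma_0,\dots,\Sigma_K$. Repeat the following $d$ times.

1. For all pairs $k\ne\ell$, compute the kernels $\ker(\Theta_k-c\Theta_\ell)$ that have dimension one.
2. Among their generators, find a sink $g$, by testing $T=\{k:\Theta_kg\ne\Theta_0g\}$.
3. Output the direction of $g$, and restrict the data to $g^\perp$.

**Theorem 4.** *Suppose every node of a generic model is heavy. Then every solution, with any design, has the variables $Z_1,\dots,Z_d$ up to order and scale. Algorithm 1 returns them using $O(K^2d)$ generalized eigendecompositions.*

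*Proof.* We first show that the direction $v$ of any $T$-sink $g$ is some $h_j$. Let $J=\{i:h_i\cdot g\ne0\}$. By Lemma 3, $T_i\subseteq T$ for all $i\in J$.

Suppose some $j\in J$ has $T_j\ne T$. Take $k,\ell$ from two context sets of $j$, and $m\in T\setminus T_j$. By Lemma 1(a), $g$ spans a kernel $\ker(\Theta_\ell-c\Theta_m)$. Let $\partial$ be a variation along $z\parallel h_j$ on the context set containing $k$. By Lemma 1(c), we may scale $g$ to be constant. Then $\Theta_\ell g$ is constant. Differentiating $\Theta_kg=c'\Theta_\ell g$ gives $(z\cdot g)z=(\partial c')\Theta_\ell g$. So $v\parallel h_j$.

Otherwise $T_i=T$ for all $i\in J$. Fix $j\in J$ and take $k,\ell$ from two of its context sets. Then $(\Theta_k-c\Theta_\ell)g=0$ for some $c$, and $c\ne1$ by Lemma 3. Expand this equation using (1). Node $i$ contributes a multiple of $h_i$ if $i\in J$, and a multiple of $b_i$ otherwise. By (2), each contribution vanishes.

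For $i\notin J$ this gives $r_{ik}\cdot g=0$. For $i\in J$ it says that the squared ratio of the strengths in contexts $k$ and $\ell$ equals $c$. Genericity forces $J=\{j\}$, so again $v\parallel h_j$.

Next we delete $j$. If $T_j=T$, case (H) of Lemma 4 applies. Otherwise take $m\in T\setminus T_j$. By (5) in a context of $T_j$, we have $F_{j+1}\subseteq g^\perp$. By (5) in context $m$, the vector $h_j$ is then orthogonal to $F_{j+1}$ in that context, so $b_j\parallel h_j$. We may thus regard $b_j$ as one more intervention on $j$, with context set $T\setminus T_j$. The proof of case (H) applies unchanged, since it needs variations only for the original interventions.

In both cases, the data restricted to $g^\perp$ come from a flexible model on the remaining nodes, with the same vectors $h_i$ and the same strengths. The argument can therefore be repeated.

Now take any solution. Its first node is targeted, since by Lemma 3 no nonzero $g$ has $\Theta_kg=\Theta_0g$ for all $k$. This node supplies a sink with direction $h'_1$, so $h'_1\parallel h_j$ for some $j$. The other nodes solve the restricted problem, and the first claim follows by induction. Step 2 of the algorithm always succeeds, since the first node of the current true model supplies a sink that spans a kernel, by Lemma 4(a). ∎

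Once the variables are known, the remaining task is causal structure learning with observed variables. Under faithfulness, the graph is determined up to the interventional Markov equivalence of Hauser and Bühlmann (2012).

## 5. Discussion

We described when two generic linear causal disentanglement models have the same covariance matrices, for every design of perfect interventions. A variable with two interventions is identifiable regardless of the rest of the design. A variable with one intervention is identifiable for every DAG exactly when all nodes are targeted and no other light node shares its pattern. Several questions remain.

**Criteria for a given graph.** The necessity in Theorem 1 is in the worst case over DAGs. Theorem 3 gives the exact answer for each DAG under single-node interventions. We do not have such a criterion for light nodes in a general design.

**Computation and estimation.** The proof of Theorem 2 compares two given solutions and does not find one from the data. Algorithm 1 does so when all nodes are heavy. Our results concern population covariances, and we give no finite-sample bounds or experiments. The moves suggest a search over equivalence classes, with Corollary 1 motivating a dimension penalty.

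**Other interventions.** Corollary 2 covers one soft intervention per node. Several different soft interventions on one node cannot in general be made perfect by a change of variables, and their equivalence classes remain to be described.
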